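# Gaussian reduction and distribution of the means under two-stage sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe $n$ individuals in each of $K$ populations whose distributions are unknown and may all differ. Suppose that the variances are at most 1 and that the observations lie within $M\ge3$ of their population mean. A centered noise computed from the data makes each sub-sample mean Gaussian with variance $(1+\varepsilon)/n$, up to an error $\exp\{-cn\varepsilon^3M^{-2}\log(1/\varepsilon)\}$ in total variation, when $\varepsilon$ is small and $n\varepsilon^3/M^2$ is large. This exponent is optimal up to the constant. For fixed $M$ and $n\to\infty$, the whole sample can thus be reduced to $K$ Gaussian variables with $\varepsilon\to0$ if and only if $\log K=o(n)$. With uniformly bounded central moments of order $p>2$ and $n=K^\alpha$, the threshold is $\alpha=1/(p-2)$. Above it, the pointwise minimax rate for a distribution function of the population means with smoothness $\beta\ge1$ is $K^{-1/2}+(n\log K)^{-\beta/2}$, provided that the moment bound admits the standard Gaussian law.

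## Contents

1. Introduction
2. Unbiased estimation in a subdivided population
3. Gaussian reduction
4. Discussion

## 1. Introduction

In a two-stage sampling, $K$ populations are selected and $n$ individuals are observed in each of them. The $k$-th population has an unknown distribution $F_k$ with mean $\mu_k$. Pons [15] studied the general mean and its bootstrap in this model, with $n$ of order $K^\alpha$ and $0<\alpha<1/2$. Many questions concern instead the whole vector of the $\mu_k$, or their distribution $G$. They are usually answered by treating the sub-sample means as Gaussian variables with known variances, as in small area estimation [6] and meta-analysis [3].

The central limit theorem does not justify this for the whole vector. If the populations have a common nonzero skewness, the average of the cubes of the $K$ standardized means has an expectation of order $n^{-1/2}$ and fluctuations of order $K^{-1/2}$. It separates the true law from the Gaussian law as soon as $K/n\to\infty$. Here we ask whether another statistic can be computed in each population so that the Gaussian model becomes true, and how much variance this costs. We obtain three results.

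R1 Let the variances be at most 1 and the observations lie within $M\ge 3$ of their mean. The smallest error in total variation with which a sub-sample can be turned into a $\mathcal N(\mu_k,(1+\varepsilon)/n)$ variable has a logarithm of exact order
$$-\frac{n\varepsilon^3}{M^2}\log\frac1\varepsilon,$$
for small $\varepsilon$ and large $n\varepsilon^3/M^2$ (Theorems 3.2 and 3.4).

R2 For fixed $M$ and $n\to\infty$, the $K$ sub-samples can be made jointly Gaussian with $\varepsilon\to0$ if and only if $\log K=o(n)$. With uniformly bounded central moments of order $p$ and $n=K^\alpha$, this is possible for $\alpha>1/(p-2)$ and impossible for $\alpha<1/(p-2)$. When the bounds hold for the standardized variables, the variances may be unknown and unequal (Theorem 3.5).

R3 Above the threshold, and if the moment class contains the standard Gaussian law, every minimax problem about $G$ or the $\mu_k$ with a bounded loss is enclosed between two Gaussian problems with asymptotically equal variances. We deduce the minimax rate for a smooth $G$, and a valid bootstrap when $n$ is large enough (Proposition 3.6 and Theorem 3.7).

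Gaussian approximations of binomial and Poisson experiments which keep all the information have polynomial errors, see [2]. Very accurate reductions to Gaussian variables are known for a pair of Bernoulli laws [1, 14]. Lou, Bresler and Pananjady [12] obtained them for several known location families, by approximating a signed kernel with a Markov kernel. We use the same principle, but here the law of the observations is an infinite-dimensional nuisance parameter and the relative increase of the variance tends to zero.

The distribution $G$ has been estimated at optimal rates for Bernoulli populations [17, 19], and by deconvolution for a known noise [4]. For noisy estimates of the $\mu_k$, Jochmans and Weidner [9] remove the leading bias of their empirical distribution. Ignatiadis et al. [8] estimate the individual $\mu_k$ from replicates without specifying the $F_k$.

## 2. Unbiased estimation in a subdivided population

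Given the populations, the variables $X_{ki}$, $i\le n_k$, $k\le K$, are independent, and $X_{ki}$ has the law $F_k$ with mean $\mu_k$ and variance $V_k$. We take $n_k=n$ unless otherwise stated. Our upper bounds are uniform in the $F_k$, so they hold for both fixed and random populations.

For $2<p\le\infty$ and $B\ge3$, let $\mathcal F_{p,B}$ be the set of laws with variance at most 1 and $\|X-EX\|_p\le B$. The mean is unrestricted. We write $\mathcal F_M=\mathcal F_{\infty,M}$, always with $M\ge3$. With $\|P-Q\|=\sup_E|P(E)-Q(E)|$, define
$$\delta_{K,n}(\varepsilon,\mathcal F)=\inf_Z\ \sup_{F_1,\dots,F_K\in\mathcal F}\Big\|\mathcal L(Z)-\bigotimes_{k\le K}\mathcal N\Big(\mu_k,\frac{1+\varepsilon}n\Big)\Big\|,$$
where $Z$ ranges over all randomized statistics of the whole sample with values in $\mathbb R^K$. This is Le Cam's deficiency [10]. It is nonincreasing in $\varepsilon$, since Gaussian noise may be added to $Z$. Up to the end of Section 3.2, $c$ and $C$ are positive universal constants which may change from line to line.

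Consider one sub-sample $X_1,\dots,X_n$ with expectation $\mu$ and average $\bar X$. Let $d_i=X_i-\bar X$ and $\widehat V=(n-1)^{-1}\sum_i d_i^2$. Let $U_j(x)$ be the average of the products of $j$ distinct coordinates of $x\in\mathbb C^n$, so that $U_j(X)$ is the unbiased estimator of $\mu^j$ [7]. We set
$$P(w;x)=\sum_{j=0}^n\frac{(nw)^j}{j!}U_j(x)=\frac{n^{n+1}}{n!}\int_0^\infty\prod_{i\le n}(v+wx_i)\,e^{-nv}\,dv,\qquad H(w)=P(w;d).\tag{1}$$
The integral formula follows by expanding the product. The statistic $e^{nw\bar X}H(w)$ is an almost unbiased estimator of $e^{nw\mu}$.

**Proposition 2.1** *Let $F\in\mathcal F_M$, $n\ge M^2$ and $|w|\le1/(16M)$.*

*(a) We have $0<|H(w)|\le2\exp(32|w|^2\sum_id_i^2)$.*

*(b) If $\widehat V\le2$, the function $R(w)=\log H(w)+n\widehat Vw^2/2$ satisfies $R(0)=R'(0)=0$ and $|R''(w)|\le CnM|w|$ for $|w|\le1/(32M)$.*

*(c) If $w$ is imaginary, $|Ee^{nw(\bar X-\mu)}H(w)-1|\le(e/4)^n$.*

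*Proof.* We have $|wd_i|\le1/8$ and
$$\frac{n^{n+1}}{n!}\int_0^{1/8}(v+1/8)^n\,dv\le(e/4)^n.\tag{2}$$
For $v\ge1/8$, the inequality $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$ and $\sum_id_i=0$ give
$$\Big|\prod_i(v+wd_i)\Big|\le v^n\exp\Big(32|w|^2\sum_id_i^2\Big).$$
This proves the upper bound in (a).

The function $P(w;\cdot)$ is symmetric and affine in each variable. By the Grace–Walsh–Szegő theorem [16], its value at $n$ points of a closed disc is equal to its value at $(x,\dots,x)$ for some $x$ in that disc. Hence $H(w)=\sum_{j\le n}(nwx)^j/j!$ with $|wx|\le1/8$. This sum differs from $e^{nwx}$ by at most $(e/8)^n<e^{-n/8}$, so it is not zero.

For (b), we use this zero-free disc to bound the coefficients of $\log H(w)=\sum_jb_jw^j$, a device familiar from central limit theorems such as those of [11]. By (1), $b_0=b_1=0$ and $b_2=-n\widehat V/2$. By (a), $\operatorname{Re}\log H\le\log2+n/(4M^2)\le n/M^2$ on the disc. Carathéodory's inequality gives $|b_j|\le2nM^{-2}(16M)^j$, and (b) follows by summation over $j\ge3$.

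For (c), assume $\mu=0$, so that $EP(w;X)=1$. A shift of the variable in (1) gives
$$e^{nw\bar X}H(w)-P(w;X)=\frac{n^{n+1}}{n!}\int_0^{w\bar X}\prod_i(v+wd_i)\,e^{n(w\bar X-v)}\,dv.$$
The exponential has modulus one on the segment of integration, and (2) applies. ∎

If we could add to $n\bar X$ a noise with conditional Laplace transform $H(w)e^{(1+\varepsilon)nw^2/2}$, the sum would have almost the Gaussian transform. This function need not be the transform of a positive measure. The next proposition supplies a close substitute.

**Proposition 2.2** *Let $T$ exceed a universal constant. Let $\psi$ be analytic near the disc $|z|\le T$ and real on the real axis, with $\psi(0)=\psi'(0)=0$ and $|\psi''-1|\le1/10$ on the disc. There is a centered probability measure $\nu$ with compact support, depending measurably on $\psi$, such that*
$$\Big|\int e^{wy}\,d\nu(y)-e^{\psi(w)}\Big|\le e^{-cT^2}\Big(\frac{32|w|}T\Big)^{cT^2},\qquad|w|\le T/32.$$

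*Proof.* By Taylor's formula, for $x+it$ in the disc,
$$0.45x^2\le\psi(x)\le0.55x^2,\qquad\operatorname{Re}\psi(x+it)\le\psi(x)-0.45t^2.\tag{3}$$
Let $a=T/8$ and define the real function
$$f(y)=\frac1{2\pi i}\int_{-4ia}^{4ia}e^{\psi(z)-zy}\,dz.$$

*Positivity.* For $|y|\le a$, let $x$ be the real solution of $\psi'(x)=y$, so $|x|\le a/0.9$. Move the path to $\operatorname{Re}z=x$. Since $\psi(x')-x'y\le0$ for $x'$ between $0$ and $x$, the horizontal sides contribute $O(ae^{-7a^2})$. The vertical side contributes
$$e^{\psi(x)-xy}\,\frac1{2\pi}\int_{-4a}^{4a}\exp\{\psi(x+it)-\psi(x)-it\psi'(x)\}\,dt.$$
By Cauchy's estimate for $\psi'''$, the exponent in the integral is $-\psi''(x)t^2/2+O(|t|^3/T)$. Its real part is at most $-0.45t^2$. The integral divided by $2\pi$ is therefore $(2\pi\psi''(x))^{-1/2}+o(1)$, uniformly as $T\to\infty$. Moreover $\psi(x)-xy\ge-y^2$. For large $T$ we get
$$f(y)\ge e^{-y^2}/4,\qquad|y|\le a.\tag{4}$$

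*Laplace transform.* For $|w|\le a/4$,
$$I(w):=\int_{-a}^ae^{wy}f(y)\,dy=\frac1{2\pi i}\int_{-4ia}^{4ia}e^{\psi(z)}\,\frac{e^{(w-z)a}-e^{(z-w)a}}{w-z}\,dz.$$
Move the path to the right half of the boundary of the rectangle with vertices $\pm a\pm4ia$. Then, for the term containing $e^{(z-w)a}$ only, move it to the left half, which produces the residue $e^{\psi(w)}$. In both remaining integrals, the exponent at $z=x+it$ has a real part at most
$$0.55x^2-0.45t^2-a|x|+a^2/4\le-a^2/5.$$
The perimeter is $20a$ and $|z-w|\ge3a/4$, hence
$$|I(w)-e^{\psi(w)}|\le5e^{-a^2/5}.\tag{5}$$

*Correction of the moments.* Let $m=\lfloor c_1a^2\rfloor$, where $c_1\le1/16$ is a small universal constant, and let $\Delta_j$ be the $j$-th derivative of $e^\psi-I$ at $0$. By (5), for $j\le m$,
$$|\Delta_j|\le5\,j!\,(4/a)^je^{-a^2/5}\le5m^{j/2}e^{-a^2/5}.$$
Let $q$ be the polynomial of degree at most $m$ with $\int_{-\sqrt m}^{\sqrt m}y^jq(y)\,dy=\Delta_j$ for $0\le j\le m$. Rescale to $[-1,1]$ and expand $q$ in Legendre polynomials. The $j$-th of these is bounded by 1 on $[-1,1]$, and the sum of the absolute values of its coefficients is at most $3^j$. Thus on $[-\sqrt m,\sqrt m]$, for $c_1$ small and $T$ large,
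$$|q|\le C^me^{-a^2/5}\le e^{-a^2/6}\le e^{-m}/4.$$

By (4), $f1_{[-a,a]}+q1_{[-\sqrt m,\sqrt m]}$ is the density of a positive measure $\nu$. The difference between its Laplace transform and $e^\psi$ has a zero of order at least $m+1$ at the origin. In particular $\nu$ is a centered probability measure. On $|w|=a/4$ this difference is at most
$$5e^{-a^2/5}+2\sqrt m\,e^{-a^2/6+a^2/16}\le e^{-a^2/12}.$$
The Schwarz lemma ends the proof. ∎

## 3. Gaussian reduction

We write $A=n\varepsilon^3/M^2$, and $\xi,\xi_1,\xi_2,\dots$ denote independent standard Gaussian variables, independent of the sample.

### 3.1. Randomization of a sub-sample mean

Let $0<\varepsilon\le1$, $s=(\varepsilon/3)^{1/2}$ and $T=c_2A^{1/2}$, where $c_2$ is a small universal constant and $A$ is large. On the event $\Omega=\{\widehat V\le1+\varepsilon/3\}$, define
$$\psi(z)=\frac{z^2}2+R\Big(\frac z{s\sqrt n}\Big).$$
For $|z|\le T$, the argument of $R$ has modulus at most $\sqrt3c_2\varepsilon/M$. Proposition 2.1(b) then gives $|\psi''(z)-1|\le C|z|A^{-1/2}\le1/10$. Given the sample, draw $Y$ from the measure $\nu$ of Proposition 2.2, independently of $\xi$, and set
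$$Z=\bar X+n^{-1/2}\big\{sY+(1+2\varepsilon/3-\widehat V)^{1/2}\xi\big\}.\tag{6}$$
Outside $\Omega$, set $Z=\bar X+n^{-1/2}s\xi$. Let
$$D(t)=\big|Ee^{it\sqrt n(Z-\mu)}-e^{-(1+\varepsilon)t^2/2}\big|,\qquad t_0=\frac T{32s}.$$
Thus $t_0$ is a constant multiple of $(A/\varepsilon)^{1/2}$.

**Proposition 3.1** *If $F\in\mathcal F_M$, $0<\varepsilon\le1$ and $A$ exceeds a universal constant, then $D(t)\le2e^{-\varepsilon t^2/6}$ for every real $t$, and*
$$D(t)\le e^{-cA}(|t|/t_0)^{cA}+Ce^{-cA/\varepsilon},\qquad|t|\le t_0.$$

*Proof.* Assume $\mu=0$. Given the sample, $\sqrt nZ$ has an independent Gaussian component with variance at least $\varepsilon/3$. This proves the first bound.

Let $|t|\le t_0$. In the conditional characteristic function of $\sqrt nZ$ on $\Omega$, replace the factor $\int e^{isty}d\nu(y)$ by $e^{\psi(ist)}$. By Proposition 2.2, the error is at most $e^{-cA}(|t|/t_0)^{cA}$. By the definition of $R$, the result is
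$$e^{it\sqrt n\bar X}H(it/\sqrt n)\,e^{-(1+\varepsilon)t^2/2}.$$
Proposition 2.1(c) now yields
$$D(t)\le e^{-cA}(|t|/t_0)^{cA}+(e/4)^n+E\big\{(1+|H(it/\sqrt n)|)1_{\Omega^c}\big\}.$$

Let $Q=n^{-1}\sum_iX_i^2$. Since $n\varepsilon\ge8$, the event $\Omega^c$ implies $Q>1+\varepsilon/6$. The variables $X_i^2$ are bounded by $M^2$, with mean at most 1 and variance at most $M^2$. Bernstein's inequality gives $P(\Omega^c)\le e^{-A/(80\varepsilon)}$. Also $64t^2M^2/n\le1$, so Proposition 2.1(a) gives
$$E|H(it/\sqrt n)|^2\le4Ee^{64t^2Q}\le4e^{128t^2}.$$
By the Cauchy–Schwarz inequality, the last term in the bound for $D(t)$ is at most $3\exp\{64t_0^2-A/(160\varepsilon)\}$. This is at most $3e^{-cA/\varepsilon}$ if $c_2$ is small. Finally $n\ge A/\varepsilon$, which bounds the term $(e/4)^n$. ∎

The error is much smaller at low frequencies than near $t_0$. To remove the high frequencies at little cost, we randomize a small part of the sub-sample more strongly than the rest.

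**Theorem 3.2** *There are universal constants $\varepsilon_0,A_0,c>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and $A=n\varepsilon^3/M^2\ge A_0$, there is a randomized statistic $Z$ with $E(Z\mid X_1,\dots,X_n)=\bar X$ such that*
$$\sup_{F\in\mathcal F_M}\Big\|\mathcal L(Z)-\mathcal N\Big(\mu,\frac{1+\varepsilon}n\Big)\Big\|\le\varepsilon^{cA}.$$
*Consequently $\delta_{K,n}(\varepsilon,\mathcal F_M)\le K\varepsilon^{cA}$ for every $K$.*

*Proof.* Split the sub-sample into parts of sizes $n''=\lfloor n\sqrt\varepsilon/2\rfloor$ and $n'=n-n''$. Let
$$\varepsilon''=\sqrt\varepsilon,\qquad\varepsilon'=\frac{n\varepsilon-n''\varepsilon''}{n'}\in[\varepsilon/2,2\varepsilon].$$
The corresponding values of $A$ are $A'\asymp A$ and $A''\asymp A/\varepsilon$. Apply (6) independently to the two parts, obtaining $Z'$ and $Z''$ with error functions $D_1$ and $D_2$. Set $Z=(n'Z'+n''Z'')/n$ and $\rho=n''/n\asymp\sqrt\varepsilon$. Since $(1-\rho)\varepsilon'+\rho\varepsilon''=\varepsilon$, the error function of $Z$ satisfies
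$$D(t)\le D_2(\sqrt\rho\,t)+e^{-\rho t^2/2}D_1(\sqrt{1-\rho}\,t).$$

By the two bounds of Proposition 3.1, the integral of the first term over $\mathbb R$ is at most $CA^{1/2}\varepsilon^{-1}e^{-cA/\varepsilon}$.

Split the integral of the second term at $t_1=A^{1/2}\varepsilon^{-3/8}$. The ratio of $t_1$ to the value of $t_0$ for $Z'$ is at most $C\varepsilon^{1/8}\le\varepsilon^{1/16}$. The range $|t|\le t_1$ therefore contributes at most $2t_1(\varepsilon^{cA}+Ce^{-cA/\varepsilon})$. The range $|t|>t_1$ contributes at most $C\varepsilon^{-1/4}\exp(-cA\varepsilon^{-1/4})$. Altogether, for $A_0$ large,
$$b:=\int D(t)\,dt\le CA^{1/2}\varepsilon^{-1}\varepsilon^{cA}\le\varepsilon^{cA/2}.$$

By Fourier inversion, the density of $\sqrt n(Z-\mu)$ is uniformly within $b$ of the density of $\mathcal N(0,1+\varepsilon)$. The total variation distance is the integral of the positive part of the Gaussian density minus the other one. It is thus at most $2bx+2/x^2$ for every $x>0$, and we take $x=b^{-1/3}$. The last assertion follows by treating the populations separately. ∎

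### 3.2. Lower bounds

We first show that the errors cannot be avoided by treating the populations jointly. We use Le Cam's randomization criterion [10, 18] in the following form. Let the laws in $\mathcal F$ be supported by one finite set, and let $0<\eta<\delta_{1,n}(\varepsilon,\mathcal F)$. Then there are a finitely supported prior on $\mathcal F$, a finite set of decisions and a loss $\ell$ with values in $[0,1]$ such that the Bayes risk from the sub-sample exceeds the Bayes risk from the Gaussian variable by at least $\eta$.

**Proposition 3.3** *If the laws in $\mathcal F$ are supported by one finite set, then*
$$\delta_{K,n}(\varepsilon,\mathcal F)\ge1-3\exp\{-2K\delta_{1,n}(\varepsilon,\mathcal F)^2/9\}.$$

*Proof.* Take $\eta$, the prior and the loss as above. Let $d$ be the Gaussian Bayes rule and $r$ its risk. Draw the $F_k$ independently from the prior and let $L=\sum_k\ell(F_k,d(Z_k))$. If $Z$ has the Gaussian law, Hoeffding's inequality gives $P\{L\ge K(r+\eta/3)\}\le e^{-2K\eta^2/9}$.

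Now let $Z$ be any randomized statistic. Given the sample and $Z$, the $F_k$ are independent and follow their posterior laws. The conditional mean of $L$ is at least the sum of the $K$ minimal posterior risks. These are independent variables in $[0,1]$ with expectation at least $r+\eta$. Two applications of Hoeffding's inequality give $P\{L<K(r+\eta/3)\}\le2e^{-2K\eta^2/9}$.

The total variation distance averaged over the $F_k$ is therefore at least $1-3e^{-2K\eta^2/9}$. Let $\eta$ increase to $\delta_{1,n}$. ∎

For one population, the obstruction is related to Marcinkiewicz's theorem that the exponential of a cubic is not a characteristic function [13]. An accurate reduction determines many moments of the noise $Z-\bar X$, and no positive measure has these moments.

**Theorem 3.4** *There are universal constants $\varepsilon_0,A_0,C>0$ such that, if $0<\varepsilon\le\varepsilon_0$ and $A=n\varepsilon^3/M^2\ge A_0$,*
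$$\delta_{1,n}(\varepsilon,\mathcal F_M)\ge\varepsilon^{CA},\qquad\delta_{K,n}(\varepsilon,\mathcal F_M)\ge1-3\exp(-K\varepsilon^{CA}).$$

*Proof.* Let $p_0<1/2$ solve $M^2p_0(1-p_0)=1-\varepsilon$. As $M\ge3$, we have $p_0<0.13$. Let $F_0$ be the law of $M$ times a centered Bernoulli variable with parameter $p_0$. Its third cumulant $\kappa_3$ belongs to $[M/2,M]$. Its cumulant generating function
$$\Lambda(\theta)=\log\{1+p_0(e^{M\theta}-1)\}-Mp_0\theta$$
is analytic and $O(M^{-2})$ for $|\theta|\le1/M$. Hence $|\Lambda^{(j)}(\theta)|\le CM^{j-2}$ for $j\le4$ and $|\theta|\le1/(2M)$.

Let $r=A^{1/2}$ and consider the tilted laws $dF_\theta=e^{\theta x-\Lambda(\theta)}dF_0$ for real $|\theta|\le r/\sqrt n=\varepsilon^{3/2}/M$. They have the same two support points, mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)\le1-\varepsilon+C\varepsilon^{3/2}\le1$. They therefore belong to $\mathcal F_M$.

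Suppose that a statistic $Z$ has error at most $\delta=\varepsilon^{C_*A}$ on this family. We derive a contradiction for a large universal $C_*$. This proves the first inequality, and the second follows from Proposition 3.3 applied to the family. The constants below do not depend on $C_*$.

*The transform of the noise.* Let $S=\sqrt n\bar X$, $W=\sqrt nZ$ and $y^2=\log(1/\delta)$, so that $y/r\ge C_*^{1/2}$. Define
$$\Psi(a,b)=E_0\{e^{aS+bW}1_{\{|W|\le y\}}\},$$
$$\Psi_0(a,b)=\exp\{n\Lambda(a/\sqrt n)+b\sqrt n\Lambda'(a/\sqrt n)+(1+\varepsilon)b^2/2\}.$$
For complex $|a|\le4r$, we have $|n\Lambda(a/\sqrt n)|\le|a|^2$ and $|\sqrt n\Lambda'(a/\sqrt n)|\le2|a|$. Fix a complex $b$ with $|b|\le r$. Then $|\Psi-\Psi_0|\le e^{Cry}$ on $|a|\le4r$.

For real $|a|\le r$ and $\theta=a/\sqrt n$, a change of measure gives
$$\Psi(a,b)=e^{n\Lambda(\theta)}E_\theta\{e^{bW}1_{\{|W|\le y\}}\}.$$
Under $F_\theta$, the law of $W$ is within $\delta$ of that of a Gaussian variable $W_0$ with mean $\sqrt n\Lambda'(\theta)$ and variance $1+\varepsilon$. We have $P(|W_0|>y)\le2e^{-y^2/16}$, so the Cauchy–Schwarz inequality gives
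$$|\Psi-\Psi_0|\le e^{r^2}\big(2\delta e^{ry}+Ee^{r|W_0|}1_{\{|W_0|>y\}}\big)\le e^{Cry-y^2/32}.$$

Apply the two-constants theorem in the disc $|a|<4r$ slit along $[-r,r]$. By scaling, the harmonic measure of the slit is bounded below on $|a|\le r$ by a universal constant. For large $C_*$ it follows that
$$|\Psi(a,b)-\Psi_0(a,b)|\le\delta^c\quad\text{for all complex }|a|,|b|\le r.\tag{7}$$

The function $\varphi(u)=\Psi(-u,u)$ is the Laplace transform of a positive measure with bounded support, namely the law of $W-S$ restricted to $\{|W|\le y\}$. Let $\varphi_0(u)=\Psi_0(-u,u)=\exp\{n\chi(u/\sqrt n)\}$, where
$$\chi(w)=\Lambda(-w)+w\Lambda'(-w)+\frac{(1+\varepsilon)w^2}2=\varepsilon w^2+\frac{\kappa_3w^3}3+O(M^2|w|^4).$$
By (7), the $j$-th Taylor coefficients of $\varphi$ and $\varphi_0$ differ by at most $\delta^cr^{-j}$.

*The contradiction.* Let $u_1=-12\varepsilon\sqrt n/M=-12r\varepsilon^{-1/2}$. The expansion of $\chi$ shows that
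$$\varphi_0(u_1)\le\exp\{(144-288+C\varepsilon)A\}\le e^{-A},$$
and that $|\varphi_0(u)|\le e^{CA}$ for $|u|\le2|u_1|$. By Cauchy's estimates, there is an even integer $m$ with $2\le m\le CA$ such that the Taylor polynomial of degree $m$ of $\varphi_0$ is at most $1/4$ at $u_1$. Since $\varphi_0(0)=1$ and $\varphi_0'(0)=0$, its terms of degrees $2$ to $m$ have a sum at most $-3/4$.

The corresponding sum for $\varphi$ is nonnegative. Indeed $\sum_{j=2}^mx^j/j!\ge0$ on $\mathbb R$, because its second derivative is a Taylor polynomial of even degree of the exponential, hence positive. But the two sums differ by at most
$$2\delta^c(12\varepsilon^{-1/2})^m\le2\varepsilon^{cC_*A-m},$$
which is less than $3/4$ for large $C_*$. ∎

### 3.3. Unbounded variables and unknown variances

We now fix $p$ and $B$, allow unequal sizes $n_k\ge n$, and let $K$ and $n$ tend to infinity. The condition on the sizes is
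$$\begin{cases}n\ge K^\alpha\text{ for some fixed }\alpha>1/(p-2),&\text{if }p<\infty,\\ n/\log K\to\infty,&\text{if }p=\infty.\end{cases}\tag{8}$$

**Theorem 3.5** *(a) Under (8), there are $\varepsilon_K\to0$ and randomized statistics $Z_k$, each computed from one sub-sample, such that, uniformly over $F_1,\dots,F_K\in\mathcal F_{p,B}$,*
$$\Big\|\mathcal L(Z_1,\dots,Z_K)-\bigotimes_{k\le K}\mathcal N\Big(\mu_k,\frac{1+\varepsilon_K}{n_k}\Big)\Big\|\to0.$$

*(b) Under (8), suppose instead that the $V_k>0$ are unknown and $\|X_{k1}-\mu_k\|_p\le BV_k^{1/2}$. There are randomized statistics $(Z_k,\tau_k)$ such that, uniformly over these laws, $\max_k|n_k\tau_k^2/V_k-1|\to0$ in probability and*
$$\big\|\mathcal L\{(Z_k,\tau_k)_{k\le K}\}-\mathcal L\{(\mu_k+\tau_k\xi_k,\tau_k)_{k\le K}\}\big\|\to0,$$
*where the $\xi_k$ are independent of the $\tau_k$.*

*(c) Let $n_k=n\to\infty$. If $p<\infty$ and $n\le K^\alpha$ with $\alpha<1/(p-2)$, or if $p=\infty$ and $n=O(\log K)$, then $\delta_{K,n}(\varepsilon_K,\mathcal F_{p,B})\to1$ for every sequence $\varepsilon_K\to0$.*

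*Proof.* For (a) and (b), it suffices to obtain a relative variance error $O(\varepsilon)$ for each small fixed $\varepsilon$. We may then let $\varepsilon$ tend to zero slowly.

(a) Let $m_k$ be a median of the first $\lceil\varepsilon n_k\rceil$ observations. By the inequalities of Chebyshev and Hoeffding, $|m_k-\mu_k|\le2$ outside an event of probability at most $e^{-\varepsilon n_k/8}$.

Project the remaining $n_k'$ observations onto $[m_k-M_k/2,m_k+M_k/2]$. Projection does not increase the variance. Given $m_k$, they are therefore independent with a common law in $\mathcal F_{M_k}$, whose mean we denote $\mu_k'$.

If $p=\infty$, take $M_k=2B+4$, so that $\mu_k'=\mu_k$ when $|m_k-\mu_k|\le2$. If $p<\infty$, take $M_k=n_k^{1/2-\eta}$ with a small $\eta>0$. On the same event, for large $n$,
$$|\mu_k'-\mu_k|\le E(|X_{k1}-\mu_k|-M_k/4)_+\le B^p(M_k/4)^{1-p}.$$

Apply Theorem 3.2 to the projected observations, conditionally on the medians. The distance between two Gaussian vectors with the same covariance is at most the standardized Euclidean distance of their means. Hence the distance to $\bigotimes_k\mathcal N(\mu_k,(1+\varepsilon)/n_k')$ is at most
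$$\sum_k\big(e^{-\varepsilon n_k/8}+\varepsilon^{c\varepsilon^3n_k'/M_k^2}\big)+C_{p,B}\Big(\sum_kn_k^{2-p+2\eta(p-1)}\Big)^{1/2},$$
where the last term is absent if $p=\infty$. This tends to zero by (8), if $\eta$ is small. Since $(1+\varepsilon)/n_k'\le(1+4\varepsilon)/n_k$, an additional Gaussian noise gives the variances $(1+4\varepsilon)/n_k$.

(b) Reserve $\lceil\varepsilon n_k\rceil$ observations and form the variables $(X_{k,2i-1}-X_{k,2i})^2/2$. After division by $V_k$, they have mean one and are uniformly integrable over the class. There is thus a block length $b=b(\varepsilon,p,B)$ such that the average of a block is within $\varepsilon V_k$ of $V_k$ with probability at least $3/4$.

Let $\widetilde V_k$ be the median of the block averages divided by $1-\varepsilon$, or 1 if that median is zero. Outside an event of probability at most $Ke^{-c\varepsilon n/b}\to0$,
$$V_k\le\widetilde V_k\le\frac{1+\varepsilon}{1-\varepsilon}V_k\quad\text{for all }k.$$
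When these inequalities hold, the other observations divided by $\widetilde V_k^{1/2}$ have conditional laws in $\mathcal F_{p,B}$. Apply the construction in (a) to them and multiply the result by $\widetilde V_k^{1/2}$. This proves (b) with $\tau_k^2=(1+4\varepsilon)\widetilde V_k/(n_k-\lceil\varepsilon n_k\rceil)$.

(c) For $p=\infty$, choose a fixed $\varepsilon$ so small that $\varepsilon^{CA}\ge K^{-1/2}$ in Theorem 3.4 with $M=B$. Then $\delta_{K,n}(\varepsilon,\mathcal F_B)\to1$, and we conclude by monotonicity in $\varepsilon$.

For $p<\infty$, let $x=8\sqrt n$ and $q=x^{-p}$. Consider the point mass at zero and the law which puts mass $q$ at $x$ and $1-q$ at zero. Both belong to $\mathcal F_{p,B}$, and their $n$-fold products are at distance at most $nq$. The two Gaussian targets are at distance $(1+o(1))8nq/\sqrt{2\pi}\ge2nq$. Randomization does not increase the distance, so $\delta_{1,n}\ge nq/2$ for this pair. As $K(nq)^2\asymp Kn^{2-p}\to\infty$, Proposition 3.3 applies. ∎

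### 3.4. Distribution of the population means

The populations are now random, as in [15]. The $F_k$ are independent with an unknown common law $\Pi$ on $\mathcal F_{p,B}$, and $G$ is the distribution function of $\mu_k$. The shape and the variance of $F_k$ may depend on $\mu_k$ in any way. We take $n_k=n$, $p<\infty$ and $B\ge\max(3,\|\xi\|_p)$, so that the class contains every $\mathcal N(\mu,1)$.

Let $\mathcal G$ be any set of distribution functions. Consider any loss with values in $[0,1]$ depending on the decision, on $G$ and on $\mu_1,\dots,\mu_K$. Let $\mathcal R$ be the minimax risk over all $\Pi$ with $G\in\mathcal G$. Let $\mathcal R_0(v)$ be the minimax risk over $\mathcal G$ when the variables $\mu_k+v^{1/2}\xi_k$ are observed.

**Proposition 3.6** *For every $\varepsilon>0$,*
$$\mathcal R_0\Big(\frac1n\Big)\le\mathcal R\le\mathcal R_0\Big(\frac{1+\varepsilon}n\Big)+\delta_{K,n}(\varepsilon,\mathcal F_{p,B}).$$
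*Under (8), the last term tends to zero along a sequence $\varepsilon_K\to0$ which depends neither on $\mathcal G$ nor on the loss.*

*Proof.* In the submodel $F_k=\mathcal N(\mu_k,1)$ the sub-sample means are sufficient, which gives the first inequality. For the second, apply a Gaussian decision rule to the reduced statistics $Z_k$, and compare the two laws conditionally on the $F_k$. ∎

We give the rate for $G$ explicitly. Fix $\beta\ge1$ and $L>0$, and let $j$ be the largest integer smaller than $\beta$. Let $\mathcal G_\beta$ be the set of distribution functions with a density bounded by $L$ such that $|G^{(j)}(u)-G^{(j)}(v)|\le L|u-v|^{\beta-j}$.

The estimator is the deconvolution estimator, see [4], applied to the $Z_k$ of Theorem 3.5(a). Let $\kappa$ be a kernel whose Fourier transform $\widehat\kappa$ is real, even, smooth, supported by $[-1,1]$ and equal to 1 near zero. With $\alpha$ as in (8), set
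$$s^2=\frac{1+\varepsilon_K}n,\qquad\sigma^2=\frac\alpha8\log K,\qquad h=\frac s\sigma.$$
Let $\kappa_\sigma$ have the Fourier transform $\widehat\kappa(t)e^{\sigma^2t^2/2}$, let $J(u)=\int_{-\infty}^u\kappa_\sigma$, and define
$$\widehat G(x)=\frac1K\sum_{k\le K}J\Big(\frac{x-Z_k}h\Big).$$
Its bootstrap version $\widehat G^*(x)$ is obtained by drawing the populations with replacement, each with its $Z_k$. This is the scheme B1 of [15].

**Theorem 3.7** *Let $2<p<\infty$, $B\ge\max(3,\|\xi\|_p)$ and $n\ge K^\alpha$ with $\alpha>1/(p-2)$. Fix $x$ and let*
$$r_K=K^{-1/2}+(n\log K)^{-\beta/2}.$$
*Uniformly over the laws $\Pi$ on $\mathcal F_{p,B}$ with $G\in\mathcal G_\beta$, we have $\widehat G(x)-G(x)=O_P(r_K)$. Conversely, for some $c>0$,*
$$\liminf_{K\to\infty}\ \inf_{\widetilde G}\ \sup_\Pi\ P\{|\widetilde G(x)-G(x)|\ge cr_K\}\ge1/3,$$
*where the infimum is over all estimators.*

*If moreover $(n\log K)^\beta/K\to\infty$, then for each such $\Pi$ the law of $K^{1/2}\{\widehat G(x)-G(x)\}$ converges to $\mathcal N(0,G(x)\{1-G(x)\})$. The conditional law of $K^{1/2}\{\widehat G^*(x)-\widehat G(x)\}$ has the same limit in probability.*

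*Proof.* The constants may depend on $\alpha$, $\beta$, $L$ and $\kappa$. By Theorem 3.5(a), we may assume $Z_k=\mu_k+s\xi_k$ in proving the assertions about $\widehat G$. Let
$$e_k=J\{(x-Z_k)/h\}-1_{\{\mu_k\le x\}}.$$
The convolution of $\kappa_\sigma$ with $\mathcal N(0,\sigma^2)$ is $\kappa$, and the moments of $\kappa$ of positive order vanish. Therefore
$$Ee_k=\int\{G(x-hu)-G(x)\}\kappa(u)\,du=O(h^\beta).$$

Three integrations by parts give $|\kappa_\sigma(u)|\le Ce^{\sigma^2}(1+|u|)^{-3}$. As $\int\kappa_\sigma=1$, it follows that $|J(u)-1_{\{u\ge0\}}|\le Ce^{\sigma^2}(1+|u|)^{-2}$. The densities of $\mu_k$ and $Z_k$ are bounded by $L$, so
$$Ee_k^2\le Che^{2\sigma^2}+2P(|\mu_k-x|\le s|\xi_k|)\le CK^{-\alpha/4}.$$
Hence, uniformly,
$$\widehat G(x)=\frac1K\sum_k1_{\{\mu_k\le x\}}+O\{(n\log K)^{-\beta/2}\}+o_P(K^{-1/2}).$$
This gives the upper bound and the Gaussian limit. The contribution of the $e_k$ to the normalized bootstrap statistic is conditionally centered, with conditional variance at most $K^{-1}\sum_ke_k^2=o_P(1)$. The bootstrap limit is thus that of a sample proportion.

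For the lower bound, take $F_k=\mathcal N(\mu_k,1)$. Let $G_0$ be a Cauchy distribution function centered at $x$, with a scale so large that it satisfies the conditions of $\mathcal G_\beta$ with $L/2$. Let $\zeta$ be a real Schwartz function with $\zeta(0)=1$ and a Fourier transform supported by $1\le|t|\le2$. For a small fixed $c_0$ and every $0<\lambda\le1$,
$$G_1=G_0+c_0\lambda^\beta\zeta\{(\cdot-x)/\lambda\}$$
belongs to $\mathcal G_\beta$. Indeed, the Hölder constant of the perturbation is $O(c_0)$, and its derivative at $u$ is $O(c_0)/\{1+(u-x)^2\}$.

Take $\lambda=(8n\log K)^{-1/2}$. The laws of one sub-sample mean under $G_0$ and $G_1$ are at distance at most $\|\zeta'*\mathcal N(0,8\log K)\|_1$. The Fourier transform of this convolution and its second derivative are $O(K^{-2})$ and supported by $[-2,2]$, so this norm is $O(K^{-2})$. The two laws of the whole sample are then at distance $o(1)$, whereas $G_1(x)-G_0(x)=c_0\lambda^\beta$.

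Similarly, $G_2=G_0+c_0K^{-1/2}\zeta(\cdot-x)$ belongs to $\mathcal G_\beta$ and has a $\chi^2$ divergence $O(c_0^2/K)$ from $G_0$. The laws of the whole sample under $G_0$ and $G_2$ are at distance at most $1/4$ if $c_0$ is small.

For each of the two pairs, any estimator errs by at least half the difference at $x$ with probability at least $3/8$ under one of the two laws. Taking the pair with the larger difference proves the lower bound. ∎

## 4. Discussion

For bounded variables and $n=K^\alpha$, Theorem 3.2 shows that a relative variance increase of order $n^{-1/3}$ suffices for every $\alpha>0$. By Theorem 3.4, this order is necessary when $\alpha$ is below a universal constant. In the range $\alpha<1/2$ of [15], the raw means need not be close to a Gaussian vector, while the randomized means are.

Theorem 3.5(b) provides the Gaussian estimates with known standard errors which are assumed in [3, 6]. For example, if $\{2\Phi(z)-1\}^K=0.95$, the intervals $Z_k\pm z\tau_k$ have a simultaneous coverage tending to $0.95$. For bounded standardized variables this holds whenever $\log K=o(n)$. For Student statistics without randomization, Fan, Hall and Yao [5] obtained accurate levels for $\log K=o(n^{1/3})$ with the normal approximation, and for $\log K$ almost of order $n^{1/2}$ with the bootstrap. With random populations, $\tau_k$ may depend on $\mu_k$, just as $V_k$ may.

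The reduction has several limits. It uses an external randomization, and we have not optimized the constants. The moment bounds must hold within every population, which is stronger than a moment condition on the general population. Proposition 3.6 compares minimax risks, and a particular non-Gaussian family of populations may carry more information than the Gaussian one. Finally, we have not determined whether the reduction exists at $\alpha=1/(p-2)$, nor the minimax rate for $G$ at or below that threshold.
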